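\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Dyson's Brownian motion and the gap in the eigenphases of a disordered wire}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the eigenphases of the scattering matrix of a disordered wire, written with its transmission blocks on the diagonal, move as the wire is made longer. For the white-noise wire with $N$ equivalent channels, in all three symmetry classes, we show that they obey Dyson's equations of Brownian motion exactly, but with correlated noises. The correlation vanishes quadratically for nearby eigenphases. For $N\to\infty$ we deduce that a wire of fixed length below four mean free paths has a gap with Tracy--Widom edges. The gap closes at four mean free paths, with Pearcey statistics in the unitary class. In the orthogonal and unitary classes the bulk statistics are those of Wigner and Dyson at all lengths bounded away from zero, however deep in the localized regime.
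\end{abstract}
\newpage

The scattering matrix $S$ of a chaotic system is commonly modelled by Dyson's circular ensembles \cite{Mehta}. A disordered wire is a richer object, since it passes with increasing length from a ballistic to a diffusive and then to a localized regime. Its transmission eigenvalues obey a closed diffusion equation, the DMPK equation, and are understood in detail \cite{Beenakker,Wang}. Much of what is known about the eigenvalues of $S$ itself is numerical \cite{Jalabert,Strip}.

Muttalib and Ismail \cite{MI} wrote $S$ with the transmission amplitudes on the diagonal and observed that localization then restricts $\Tr(S+S^\dagger)$. They represented the restriction by a one-body weight, and argued that it opens a gap and drives the statistics towards the Poisson law. Their weight was chosen for solvability, in the absence of a microscopic model. It is natural to ask what this matrix does in a microscopic model. Does it have a gap, at which lengths, and what are its local statistics? The order of the blocks matters here. With reflection on the diagonal, an insulator gives two independent circular ensembles \cite{Jalabert}; the two orderings were compared in that limit in \cite{Strip}. Dyson's Brownian motion \cite{Dyson} has been tried as a phenomenological model for $S$, but it does not reproduce the transmission statistics of a wire \cite{Frahm}.

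In this paper we answer these questions for the white-noise wire with equivalent channels. We will show that its eigenphases have exactly Dyson's drift and diffusion constant, and that backscattering enters only through correlations between their noises (statement A below). We will then obtain, for many channels, the density (B), the edges of the gap (C), the closing of the gap (D) and, in the orthogonal and unitary classes, the bulk correlations (E). The closest earlier results concern Brownian motion on the unitary group, which is a wire with right-moving channels only. Its density was found by Biane \cite{Biane} and has the Durhuus--Olesen transition \cite{Durhuus}; absence of outliers and rigidity were proved in \cite{Collins,Adhikari}. Such a wire has no backscattering and cannot localize.

The one-channel barrier of \cite{MI} suggests what to expect. Its eigenvalues are $e^{-i\psi\pm i\theta}$, where $\cos^2\theta$ is the transmission probability. They coincide when there is no barrier and are diametrically opposite when the barrier is opaque. The restriction on the trace therefore fixes their separation and leaves their position free. Likewise, with any number of channels, a matrix whose diagonal blocks vanish has a spectrum invariant under rotation by $\pi$. Localization should thus couple distant eigenphases, and it need not affect neighboring ones.

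Consider a wire with $N$ right-moving and $N$ left-moving channels, and put $n=2N$. Let $P$ and $Q=1-P$ project on the two directions, so that $\sigma=P-Q$ is the current. The symmetry parameter is $\alpha=1,2$ or $4$. For $\alpha=4$ each channel carries a spin, $\Tr$ means half the ordinary trace, and Kramers pairs are counted once. Time reversal acts by $A^R=\Sigma A^T\Sigma^{-1}$, where $\Sigma$ exchanges the two directions and, for $\alpha=4$, acts on the spin by $i\sigma_y$. Thus $P^R=Q$.

Let $H_0(s)$ be a Hermitian Brownian motion whose entries have variance $s$ divided by the matrix size. Put $H=H_0$ for $\alpha=2$, and $H=(H_0+H_0^R)/\sqrt2$ otherwise. In a suitable basis $H(1)$ is a GOE, GUE or GSE matrix with limiting spectrum $[-2,2]$. With $\kappa=2/\alpha-1$,
\begin{equation}\label{ito}
dH\,A\,dH=\frac{\Tr A+\kappa A^R}{n}\,ds,\qquad
\Tr(A\,dH)\Tr(A'dH)=\frac{2\Tr AA'}{\alpha n}\,ds,
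\end{equation}
where the second rule requires $A^R=A$ if $\alpha\ne2$. The transfer matrix $M$ and the scattering matrix are defined by
\begin{equation}\label{model}
dM=i\sigma\,dH\circ M,\quad M(0)=1,\qquad S=(PM+Q)(P+QM)^{-1},
\end{equation}
the circle denoting the Stratonovich product. This is the standard model behind the DMPK equation; see \cite{Bachmann} for its relation to the Anderson model. The length $s$ is measured in scattering mean free paths, and localization sets in at $s$ of order $n$. Current conservation, $M^\dagger\sigma M=\sigma$, makes $P+QM$ invertible and $S$ unitary. The matrix $S$ sends the incoming wave $P\psi(0)+Q\psi(s)$ to the outgoing wave $P\psi(s)+Q\psi(0)$, so its diagonal blocks describe transmission. All our results refer to this model.

Write $S=\sum_a e^{i\theta_a}\Pi_a$, and let $J_{ab}=\Tr(\Pi_a\sigma\Pi_b\sigma)$. The matrix $J$ is symmetric, with nonnegative entries and unit row sums. Our basic result is the following.

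\medskip\noindent
(A) {\it For $\alpha=1,2,4$ and every $N$, the eigenphases are almost surely distinct for all $s>0$. Labelled continuously, with $\theta_a(0)=0$ and $\theta_1<\dots<\theta_n<\theta_1+2\pi$, they satisfy
\begin{equation}\label{dbm}
d\theta_a=\sqrt{\frac{2}{\alpha n}}\,dW_a+\frac1{2n}\sum_{b\ne a}\cot\frac{\theta_a-\theta_b}{2}\,ds,
\end{equation}
where each $W_a$ is a standard Brownian motion and}
\begin{equation}\label{cov}
dW_a\,dW_b=J_{ab}\sin^2\frac{\theta_a-\theta_b}{2}\,ds\qquad(a\ne b).
\end{equation}

To derive this, put $X=P+SQ$ and $Y=PS+Q$. Since $M(P+QM)^{-1}=Y$, differentiation of (\ref{model}) gives $dS=iX\,dH\,Y$ in the Stratonovich sense. For $\alpha\neq2$ the matrix $S^R$ solves the same equation, so $S^R=S$ and $X^R=Y$. The It\^o correction is $-\frac12X\,dH\,(YQ+PX)\,dH\,Y$, and $YQ+PX=1+2PSQ$. Now $PSQ$ is traceless, and self-dual when $\kappa\ne0$, while $XP=P$ and $QY=Q$. Hence
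\[
dS=iX\,dH\,Y-\frac12\Big(1+\frac\kappa n\Big)XY\,ds-\frac\kappa n\,PSQ\,ds,
\qquad XY=S+[P,S].
\]
Let $p_k=\Tr S^k$ and $A_j=YS^jX$. Then $\Tr A_j=p_{j+1}$, and $A_j^R=A_j$ when $\kappa\neq0$. By (\ref{ito}), the second-order term in $dp_k$ is
\[
-\frac k{2n}\sum_{i+j=k-2}\big(p_{i+1}p_{j+1}+\kappa\Tr A_iA_j\big)\,ds .
\]
Using $\sum_{i+j=k-2}S^i[P,S]S^j=[P,S^{k-1}]$, we find
\[
\sum_{i+j=k-2}\Tr A_iA_j-(k-1)p_k=\Tr\big([P,S^{k-1}][P,S]\big)=-2\Tr(S^{k-1}PSQ).
\]
This cancels the contribution of $PSQ$ to $k\Tr(S^{k-1}dS)$. The projection $P$ therefore disappears from the drift:
\begin{equation}\label{traces}
dp_k=ik\Tr(A_{k-1}dH)-\frac k2\Big(p_k+\frac1n\sum_{j=1}^{k-1}p_jp_{k-j}+\frac{\kappa k}{n}p_k\Big)ds .
\end{equation}

As long as the eigenphases are distinct, they are smooth functions of $p_1,\dots,p_n$. We have $A_{k-1}=\sum_ae^{ik\theta_a}U_a\Pi_aU_a^{-1}$, with the unitary matrices $U_a=e^{i\theta_a}P+Q$. Inverting a Vandermonde matrix shows that the martingale part of $d\theta_a$ is $\Tr(U_a\Pi_aU_a^{-1}dH)$. By (\ref{ito}) its variance is $2\,ds/\alpha n$. For $a\ne b$,
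\[
\Pi_aU_a^{-1}U_b\Pi_b=\tfrac12\big(e^{i(\theta_b-\theta_a)}-1\big)\Pi_a\sigma\Pi_b ,
\]
which gives (\ref{cov}). Next, It\^o's formula applied to $\sum_ae^{ik\theta_a}$ shows that (\ref{dbm}) produces exactly the drift in (\ref{traces}). The same inversion identifies the drift of $\theta_a$.

It remains to exclude collisions. The function $U=-\sum_{a<b}\ln|\sin\frac12(\theta_a-\theta_b)|$ is nonnegative, and satisfies $\nabla^2U\ge0$ and $|\nabla U|^2=\nabla^2U-{\rm const}$. Its drift under (\ref{dbm}) and (\ref{cov}) is
\[
\frac1n\Big(\frac1\alpha-1\Big)\nabla^2U+{\rm const}-\frac1{4\alpha n}\sum_{a\ne b}J_{ab},
\]
which is bounded above. So $U$ cannot diverge in finite time, and distinct eigenphases stay distinct. As $s\to0$, the matrix $(S-1)/\sqrt s$ tends in law to $iH(1)$, so the probability that they are distinct at length $s$ tends to one. This proves (A).

The system is not closed, because $J$ depends on the eigenvectors. However, we will need only two consequences of its unit row sums. The covariance matrix of the $W_a$ has norm at most $2$. Its restriction to eigenphases in an arc of length $\delta$ differs from the identity by at most $\delta^2$ in norm.

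We turn to the density. Let $\rho_s$ be Biane's density \cite{Biane}, the even probability density on the circle whose transform satisfies
\begin{equation}\label{biane}
\mu_s(z):=\frac12\int_{-\pi}^{\pi}\cot\frac{x-z}2\,\rho_s(x)\,dx=-\frac12\cot\frac{z+s\mu_s(z)}2,\qquad \im z>0 .
\end{equation}
For $s>4$ it is positive everywhere, and we set $E_s=\pi$. For $s\le4$ it is positive exactly on $|x|<E_s$, where
\begin{equation}\label{edge}
E_s=2\arcsin\frac{\sqrt s}2+\frac12\sqrt{s(4-s)},\qquad
\frac{dE_s}{ds}=-\mu_s(E_s)=\frac12\sqrt{\frac{4-s}s}.
\end{equation}
Equation (\ref{biane}) gives $\im\mu_s\le\frac12+s^{-1/2}$. It also shows that $\mu_s(z)$ is jointly continuous up to the real axis wherever $\rho_s>0$, and tends uniformly to $i/2$ as $s\to\infty$. We put $\rho_\infty=1/2\pi$. Writing $x+s\mu_s(x)=\xi+iv$, so that $v=\pi s\rho_s(x)$, we have the parametrization
\[
\cos\xi=\cosh v-\frac{s\sinh v}{2v},\qquad x=\xi+\frac{v\sin\xi}{\sinh v}.
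\]
Expansion in $v^2$ gives, locally uniformly in $0<s<4$,
\begin{equation}\label{sqrt}
\rho_s(E_s-y)=\pi^{-1}c_s^{3/2}\sqrt y\,\big(1+O(y)\big),\qquad c_s=2^{1/3}s^{-1/2}(4-s)^{-1/6}.
\end{equation}
Since $\xi+\sin\xi$ is a Lipschitz function of $\cos\xi$ on $[1,\pi]$, it also gives $E_s-|x|=O(v^2)$ uniformly through $s=4$. Thus
\begin{equation}\label{lower}
\rho_s(x)\ge c\,(E_s-|x|)^{1/2}\qquad(3\le s\le5,\ |x|\le E_s).
\end{equation}
Here and below $c$ and $C$ are positive constants independent of $n$. ``With high probability'' will mean with probability at least $1-n^{-D}$, for every fixed $D$ and all large $n$.

\medskip\noindent
(B) {\it For $\alpha=1,2,4$ and each $s\ge1/n$, with high probability the number of eigenphases in every arc $I$ differs from $n\int_I\rho_s$ by at most $\ln^4n$. The probability bound is uniform in $s$.}
\medskip

In particular the number variance is $O(\ln^8n)$ however long the wire is. For the proof we use the method of characteristics, as in \cite{Huang,Adhikari}. Let $m_t(z)=\frac1{2n}\sum_a\cot\frac12(\theta_a(t)-z)$ and $\eta=\im z$. By (\ref{dbm}),
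\[
dm=\Big(mm'+\frac\kappa{2n}m''\Big)dt+d{\cal M},
\]
with a martingale ${\cal M}$. We have $\im m=\sinh\eta\sum_a|\partial m/\partial\theta_a|$ and $|\partial m/\partial\theta_a|\le1/n\eta^2$, and the noise covariance is at most $2$. Therefore
\begin{equation}\label{ward}
|m'|\le\frac{\im m}{\sinh\eta},\quad
|m''|\le\frac{\coth(\eta/2)\im m}{\sinh\eta},\quad
|d{\cal M}|^2\le\frac{4\im m}{n^2\eta^2\sinh\eta}\,dt .
\end{equation}

Put $\varphi=\ln^2n$, fix $z$ with $n\eta\im\mu_s(z)\ge\varphi$, and write $\mu=\mu_s(z)$. Note that $\eta\ge n^{-2}$. For $0\le t\le s$ define
\[
z_t=z+(s-t)\mu,\qquad \eta_t=\im z_t,\qquad w_t=n\eta_t\big(m_t(z_t)-\mu\big).
\]
Then $w_0=0$ by (\ref{biane}), and
\[
dw=\Big(m'-\frac{\im\mu}{\eta_t}\Big)w\,dt+\frac\kappa2\eta_tm''dt+n\eta_t\,d{\cal M}.
\]
Stop when $|w|$ reaches $\varphi$. Until then $\im m\le\im\mu+\varphi/n\eta_t\le2\im\mu$. The real part of the coefficient of $w$ is thus at most $\varphi/n\eta_t^2$. Since $\im\mu\,dt=-d\eta_t$, the integral of this bound is at most one. By the same substitution and (\ref{ward}), the total variation of the second term and the quadratic variation of the third are at most $C\ln n$, whatever the value of $s$. We apply It\^o's formula to $(1+|w|^2)^{1/2}$, followed by Gronwall's inequality, and obtain
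\[
|w|\le e\,\big(C\ln n+\sup|{\cal M}_1|\big),
\]
where ${\cal M}_1$ is a martingale of quadratic variation at most $C\ln n$. Except with probability $2e^{-c\ln^3n}$ we have $\sup|{\cal M}_1|\le\varphi/4$, and then no stopping occurs.

For $\eta\ge n^{-2}$, the derivatives of $m$ and $\mu$ and the coefficients of $dm$ are bounded by powers of $n$. A union bound over a polynomially fine grid therefore shows that, with high probability,
\begin{equation}\label{local}
|m_s(z)-\mu_s(z)|\le\frac{2\varphi}{n\eta}\quad\hbox{whenever}\quad n\eta\im\mu_s(z)\ge2\varphi,\ \ \eta\le\ln n .
\end{equation}
This holds for any one $s\ge1/n$, and also simultaneously for $1/n\le s\le5$.

To pass to the counting function ${\cal N}(x)=\sum_a(1+\lfloor(x-\theta_a)/2\pi\rfloor)$, we use its Fourier series. Away from the jumps it reads
\[
{\cal N}(x)=\frac{n(x+\pi)-\sum_a\theta_a}{2\pi}-\frac n\pi\int_0^\infty\re m(x+iy)\,dy .
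\]
The same formula, with $\mu_s$ for $m$ and without $\sum_a\theta_a$, gives $n\int_{-\pi}^x\rho_s$. The function $y\im\mu_s(x+iy)$ increases from $0$ to $\infty$; let $\eta$ be the point where it equals $2\varphi/n$. Above $\eta$ the two integrals differ by $O(\ln^3n/n)$, by (\ref{local}) and the exponential decay of the integrands. Below $\eta$ we use Pleijel's inequality
\[
\Big|\int_0^\eta\re m(x+iy)\,dy-\eta\re m(x+i\eta)\Big|\le\frac\pi2\,\eta\im m(x+i\eta),
\]
which holds term by term in the partial fractions of the cotangent, and equally for $\mu_s$. The remaining difference is then $O(\varphi/n)$. Subtracting the values of ${\cal N}$ at the two ends of $I$ proves (B).

The sum $\sum_a\theta_a$ is a martingale of quadratic variation at most $4s$. For bounded lengths we may therefore also keep track of labels. Define $\gamma_a$ by $\int_{-\pi}^{\gamma_a}\rho_s=a/n$, and let $\Lambda=\lceil\ln^4n\rceil$. With high probability, for all $1/n\le s\le5$,
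\begin{equation}\label{rigid}
\theta_a\le\gamma_{a+\Lambda}\quad(a<n-\Lambda),\qquad \theta_a\ge\gamma_{a-\Lambda}\quad(a>\Lambda).
\end{equation}

These bounds would still allow a few eigenphases inside the gap. We now show that, with high probability,
\begin{equation}\label{out}
\max(\theta_n,-\theta_1)\le E_s+n^{-0.48}\qquad\hbox{for all }s\le5 .
\end{equation}
Let $\epsilon=n^{-0.49}$, $e_a=\exp[(\theta_a-E_s)/\epsilon]$ and $\Psi=\sum_ae_a$. Grouping the interactions in pairs, we find that the drift of $\Psi$ is
\[
\sum_a\frac{e_a}\epsilon\Big[\frac1n\sum_{b<a}k_\epsilon(\theta_a-\theta_b)-\frac{dE_s}{ds}+\frac1{\alpha n\epsilon}\Big],
\qquad k_\epsilon(x)=\frac{1-e^{-x/\epsilon}}2\cot\frac x2 .
\]
The function $k_\epsilon$ decreases on $(0,2\pi)$ from the value $1/\epsilon$. So the bracket never exceeds $2/\epsilon$, and the drift is at most $2n\Psi$. We use this bound for $s\le1/n$.

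Suppose next that $s\ge1/n$, that (\ref{rigid}) holds, and that $2\pi-2E_s\ge\epsilon$. On $(0,2E_s]$ we then have $|k_\epsilon|\le1/\epsilon$ and $k_\epsilon(x)\le\frac12\cot\frac x2+e^{-\pi/\epsilon}/\epsilon$. If $\theta_a\ge E_s$, then $a\ge n-\Lambda$, and monotonicity together with (\ref{rigid}) and (\ref{edge}) gives
\[
\frac1n\sum_{b<a}k_\epsilon(\theta_a-\theta_b)\le\int k_\epsilon(E_s-x)\rho_s(x)\,dx+\frac{3\Lambda}{n\epsilon}\le\frac{dE_s}{ds}+\frac\epsilon2 .
\]
The bracket is thus at most $\epsilon$ for these $a$, while $e_a\le1$ for all others. The drift is at most $\Psi+2n^2$. Hence, until (\ref{rigid}) fails or the gap shrinks to $\epsilon$, the process $\Psi+2n^2$ is a supermartingale up to a deterministic factor bounded above and below. With high probability it stays below $e^{\ln^2n}$, which bounds $\theta_n$ as required. Once $2\pi-2E_s<\epsilon$, the bound follows directly from $\theta_n<\theta_1+2\pi$, (\ref{rigid}) and (\ref{lower}). The argument for $-\theta_1$ is the same.

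The proofs of (\ref{rigid}) and (\ref{out}) used only (\ref{dbm}) and the bound on the noise covariance. They therefore apply also to Dyson's circular motion $\phi_a(s)$, by which we mean the solution of (\ref{dbm}) with independent noises and $\phi_a(0)=0$ \cite{Cepa}.

To obtain local correlations we will couple the wire to processes with independent noises. Coupling through a common noise is the method of \cite{BEYY,LY}; here the common noise must first be constructed. Suppose that the eigenphases with labels in a set ${\cal A}$ lie in an arc of length $\delta\le1/2$. Let ${\cal C}$ be their covariance matrix and put $dB={\cal C}^{-1/2}dW$ on ${\cal A}$. For the other labels, and after the arc condition fails, let the $B_a$ be fresh independent Brownian motions. By L\'evy's theorem $B$ is a standard $n$-dimensional Brownian motion, independent of the past. While the arc condition holds, $\|{\cal C}^{1/2}-1\|\le\delta^2$, and so
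\begin{equation}\label{noise}
(dW_a-dB_a)^2\le\delta^4\,dt\qquad(a\in{\cal A}).
\end{equation}

We also need a maximum principle. Suppose that for $a\in{\cal A}$ and $0\le t\le\tau$, up to a stopping time,
\begin{equation}\label{par}
du_a=\sum_b\Gamma_{ab}(u_b-u_a)\,dt+f_a\,dt+d\zeta_a .
\end{equation}
Here the rates $\Gamma_{ab}\ge0$ are symmetric within ${\cal A}$, with $\sum_{b\notin{\cal A}}\Gamma_{ab}\ge\Gamma\ge0$, and the $\zeta_a$ are continuous martingales. Assume $|u_a(0)|\le\epsilon_0$, $|u_b|\le\epsilon_1$ for $b\notin{\cal A}$, $|f_a|\le\epsilon_2$ and $d\zeta_a^2\le\epsilon_3^2dt$. Then with high probability, up to the stopping time,
\begin{equation}\label{max}
|u_a(t)|\le\epsilon_0e^{-\Gamma t}+\epsilon_1+\epsilon_2t+\epsilon_3\sqrt\tau\,\ln^2n .
\end{equation}
Indeed, let $v_a=u_a-\epsilon_0e^{-\Gamma t}-\epsilon_1-\epsilon_2t$. Where $v_a\ge0$, its drift is at most $\sum_{b\in{\cal A}}\Gamma_{ab}(v_b-v_a)$. By symmetry and convexity these terms can only decrease $\sum_{a\in\cal A}\cosh(v_a^+/\epsilon_3\sqrt\tau)$. This sum, multiplied by $e^{-t/2\tau}$, is therefore a supermartingale with initial value at most $n$. The maximal inequality, applied also to $-u$, gives (\ref{max}).

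In each application below we stop when one of the high probability bounds in use fails. The first concerns the edges of the gap. Let ${\rm TW}_\alpha$ be the limit law of $n^{2/3}(\lambda_{\max}(H(1))-2)$ \cite{TW}.

\medskip\noindent
(C) {\it For $\alpha=1,2,4$ and fixed $0<s<4$, each of $c_sn^{2/3}(\theta_n-E_s)$ and $c_sn^{2/3}(-\theta_1-E_s)$ converges in law to ${\rm TW}_\alpha$.}
\medskip

Take $\delta=n^{-0.48}$, $K=\lceil n\delta^{3/2}\rceil$ and $\tau=n^{-0.23}$. We compare the wire on $[s-\tau,s]$ with the eigenvalues of a Gaussian matrix Brownian motion on $[\tilde s-\tau,\tilde s]$, where $\tilde s=c_s^{-2}$. These obey (\ref{dbm}) with $1/x$ in place of $\frac12\cot\frac x2$. At time $\tilde s$ their semicircle has the edge behavior (\ref{sqrt}). We start them independently of the wire, and drive them with the noise $B$ built from the top $K$ eigenphases. By Gaussian rigidity \cite{BEY}, for each $\xi>0$ and with high probability, the $a$th eigenvalue is within $n^{-2/3+\xi}\min(a,n+1-a)^{-1/3}$ of its classical position. Weyl's inequality and a grid make this uniform in time. Both systems thus obey bounds of the form (\ref{rigid}) and (\ref{out}), with $\Lambda$ increased to $n^{0.01}$.

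Let $x_1<x_2<\cdots$ and $y_1<y_2<\cdots$ be the positions in the wire and in the Gaussian system, measured inwards from their moving upper edges. Let $g(q)$ and $\tilde g(q)$, $0\le q\le1$, be the corresponding quantile functions. By (\ref{sqrt}), both are of order $q^{2/3}$, and throughout the time interval
\[
|g-\tilde g|\le Cq^{2/3}(q^{2/3}+\tau).
\]
The function $h(x)=\frac12\cot\frac x2-\frac1x$ is odd and smooth on $(-2\pi,2\pi)$. Using (\ref{edge}) and (\ref{rigid}), we see that the drift of $x_a$, for $a\le K$, is
\[
\frac1n\sum_{b\ne a}\frac1{x_a-x_b}+\int_0^1\frac{dq}{g}+O(\delta).
\]
The drift of $y_a$ is the analogous expression without the error term.

In this sum we replace $x_b$ by $y_b$ for $b>2K$. These points are at distance at least $c\delta$ from $x_a$ and $y_a$. Then $u_a=x_a-y_a$ satisfies (\ref{par}) on ${\cal A}=\{1,\dots,K\}$, with boundary values $x_b-y_b$ for $K<b\le2K$ and zero for $b>2K$. For $b\le 2K$ the rates are $1/[n(x_a-x_b)(y_a-y_b)]$, so we may take $\Gamma=cK/n\delta^2\ge cn^{0.24}$. The boundary values are at most $C(\delta\tau+\Lambda/n\sqrt\delta)\le Cn^{-0.71}$. Comparing monotone sums with integrals, and writing $q_0=2K/n$, we find
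\[
f_a=\int_0^{q_0}\Big(\frac1g-\frac1{\tilde g}\Big)dq
+\int_{q_0}^1\Big(\frac{x_a}{g(x_a-g)}-\frac{x_a}{\tilde g(x_a-\tilde g)}\Big)dq
+O\Big(\delta+\frac\Lambda{n\delta}\Big).
\]
The two integrands are $O(1+\tau q^{-2/3})$ and $O(\delta q^{-2/3}+\delta\tau q^{-4/3})$. Hence $|f_a|\le C\tau\sqrt\delta=Cn^{-0.47}$. Finally $\epsilon_3=C\delta^2/\sqrt n$ by (\ref{noise}). At the final time (\ref{max}) gives $|x_1-y_1|\le Cn^{-0.7}$, which is negligible on the scale $n^{-2/3}$. The lower edge is treated in the same way, and (C) follows.

At $s=4$ the two edges meet at $\theta=\pi$, and the relevant scale becomes $n^{-3/4}$.

\medskip\noindent
(D) {\it For $\alpha=1,2,4$ and $|s-4|\le n^{-1/10}$, the wire can be coupled to Dyson's circular motion so that $\max_a|\theta_a(s)-\phi_a(s)|\le n^{-4/5}$ with high probability. If $\alpha=2$ and $s=4-4\vartheta/\sqrt{3n}$ with $\vartheta$ fixed, the points $\frac12(3n^3)^{1/4}(\theta_a-\pi)$, with $\theta_a$ reduced to $[0,2\pi)$, converge in law to the determinantal process with the Pearcey kernel
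\begin{equation}\label{pearcey}
{\cal K}(x,y)=\frac1{(2\pi i)^2}\int_{-i\infty}^{i\infty}dw\int_{\cal X}dz\,
\frac{e^{-w^4/4+\vartheta w^2/2-yw}}{e^{-z^4/4+\vartheta z^2/2-xz}}\,\frac1{w-z},
\end{equation}
where ${\cal X}$ is the positively oriented boundary of the two sectors $|\im z|<|\re z|$.}
\medskip

Take $\tau=n^{-1/10}$ and $K=\lceil n^{2/3}\rceil$, and let ${\cal A}$ consist of the first $K$ and the last $K$ labels. Run $\phi$ independently until $s-\tau$, and with the noise $B$ afterwards. By (\ref{lower}), (\ref{rigid}) and (\ref{out}), in both systems the outermost $2K$ points on each side are within $Cn^{-2/9}$ of their edge. The gap is at most $C\tau^{3/2}$ by (\ref{edge}). Hence (\ref{noise}) holds with $\delta=Cn^{-3/20}$.

Since the cotangent is decreasing, $u=\theta-\phi$ satisfies (\ref{par}) with $f=0$. The next $K$ points on the same side provide $\Gamma=cKn^{4/9}/n\ge cn^{1/9}$. As the density is bounded, the quantiles $\gamma_b$ with $K/2\le b\le n-K/2$ are at least $cn^{-1/3}$ from the edges, and there $\rho\ge cn^{-1/6}$ by (\ref{lower}). Thus $\epsilon_1=C\Lambda n^{-5/6}$, while $\epsilon_3\sqrt\tau=Cn^{-17/20}$. The first assertion follows from (\ref{max}).

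It remains to find the limit of $\phi$ for $\alpha=2$. The calculation follows those of \cite{Pearcey} on the line and of \cite{Liechty} for bridges on the circle. Let $p$ be the centered Gaussian density of variance $s/n$. For distinct starting points $\xi_j$, the joint density of the $\phi_k$ is proportional to \cite{Hobson}
\[
\prod_{j<k}\sin\frac{\phi_k-\phi_j}2\ \det[F_j(\phi_k)],\qquad
F_j(x)=\sum_{l\in\mathbb Z}(-1)^{l(n-1)}p(x-\xi_j-2\pi l).
\]
Up to a constant, the product is the determinant of the functions
\[
G_j(y)=\int p(t)\prod_{k\ne j}\frac{\sin\frac12(y+it-\xi_k)}{\sin\frac12(\xi_j-\xi_k)}\,dt ,
\]
which are biorthogonal to the $F_j$. The correlation kernel is therefore $\sum_jF_j(x)G_j(y)$. We write this as a sum of residues and let all $\xi_j\to0$. At the points $\pi+x$ and $\pi+y$ the kernel becomes
\[
\frac n{(2\pi i)^2s}\int_{-i\infty}^{i\infty}dw\oint dz\,
e^{n[(w-y)^2-(z-x)^2]/2s}\,\frac{\cos^n(w/2)}{\cos^n(z/2)}\,\frac1{2\sin\frac12(w-z)},
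\]
where $z$ runs over small circles around the odd multiples of $\pi$.

For small $x$ and $y$ we may open these circles out to ${\cal X}$. This crosses the poles $z=w+2\pi l$ with $|w|<2\pi|l|$. Their total contribution is at most $Cn\sum_{l\ne0}|l|e^{n[y^2-(2\pi l-x)^2]/2s}$, which is exponentially small. The function $f(z)=z^2/8+\ln\cos(z/2)=-z^4/192+O(z^6)$ satisfies
\begin{align*}
f(it)&=\ln\cosh(t/2)-t^2/8\le-c\min(t^4,t^2),\\
\re f\big((1\pm i)t\big)&=\tfrac12\ln\tfrac12(\cosh t+\cos t)\ge c\min(t^4,|t|).
\end{align*}
The remaining singularities of $1/\sin\frac12(w-z)$ occur at transversal crossings and are integrable. We now scale $z,w$ by $(48/n)^{1/4}$ and $x,y$ by $2(3n^3)^{-1/4}$. The bounds on $f$ show that the region outside a fixed neighborhood of $z=w=0$ is negligible, and they give dominated convergence inside it. The limit is (\ref{pearcey}), locally uniformly in $x$ and $y$. This proves (D).

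We finally consider the bulk, where the length may grow with $n$ at any rate.

\medskip\noindent
(E) {\it Let $\alpha=1$ or $2$, let $s=s_n\to s_\infty\in(0,\infty]$, and fix $\theta_*$ with $\rho_*:=\rho_{s_\infty}(\theta_*)>0$. Then the points $n\rho_*(\theta_a-\theta_*)$, with $\theta_a-\theta_*$ reduced to $(-\pi,\pi]$, converge in law to the unit density bulk process of the GOE or the GUE respectively.}
\medskip

Put $\tau=n^{-0.97}$ and $\delta=n^{-1/3}$. We use the following case of the theorem of Landon, Sosoe and Yau \cite{LSY}. Let $V$ be a deterministic real diagonal matrix of bounded norm, and suppose that $m_V(z)=n^{-1}\Tr(V-z)^{-1}$ obeys $c\le\im m_V(x+i\eta)\le C$ for $|x|\le\delta$ and $n^{-0.99}\le\eta\le10$. Add to $V$ a GOE or GUE matrix multiplied by $\sqrt\tau$. Then at any energy $|x|\le\delta/2$, the correlation functions converge weakly to those of the Gaussian bulk, when rescaled by the density at $x$ of the free convolution of $V$ with the semicircle of variance $\tau$.

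We condition on the wire at length $s-\tau$, assuming (B) and (\ref{local}) there, and count time from that length. Let $x_a(t)$ be the eigenphases minus $\theta_*$, relabelled so that $-\pi<x_1(0)<\dots<x_n(0)\le\pi$, and let $V={\rm diag}(x_a(0))$. Near zero we have $\im m_V(z)=\im m_{s-\tau}(\theta_*+z)+O(\eta)$. So (\ref{local}) verifies the hypothesis, and shows that $\im m_V(z)\to\pi\rho_*$ as $z\to0$ with $\eta\ge n^{-0.99}$. The free convolution has density $\pi^{-1}\im m_V(\omega)$ at $x$, where $|\omega-x|\le\sqrt\tau$ and $\im\omega$ is the infimum of the $\eta$ with $\tau\im m_V(\re\omega+i\eta)\le\eta$ \cite{Biane2}. Hence $\im\omega>n^{-0.99}$, and this density tends to $\rho_*$.

Let $y_a(t)$ be Dyson's motion on the line, started from $x_a(0)$ and driven by the noise $B$ built from ${\cal A}=\{a:|x_a(0)|\le\delta\}$. The quoted theorem applies to $y(\tau)$. Put $v_0=n^{-1}\sum_bh(-x_b(0))$, which is bounded and fixed by the conditioning. It is enough to show that, with probability tending to one,
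\begin{equation}\label{bulk}
x_a(\tau)=y_a(\tau)+v_0\tau+o(1/n)\qquad\hbox{uniformly for }|y_a(\tau)|\le r:=n^{-0.4}.
\end{equation}

With high probability no point of either system moves by more than $n^{-0.48}$. For $y$ this is Weyl's inequality. For $x$ we compare with the static configuration $(1-\sqrt\tau)x_a(0)+2\pi\sqrt\tau\,a/n$, in which the forces are $O(\tau^{-1/2}\ln n)$. Then (\ref{max}), used for all labels with $\Gamma=0$, bounds the displacements by $C\sqrt\tau\ln n$. Together with (B), this gives two facts in both systems. Points with $|a-b|>nr$ are at least $c|a-b|/n$ apart. Points with $|a-b|\le nr$ and $a\in{\cal A}$ are at most $Cr$ apart.

We split the force at $|a-b|=nr$. Its long-range part $f_a$ on $y_a$ is $O(\ln n)$. The same expression evaluated on $x$ differs from it by $O(n^{-0.48}/r)=O(n^{-0.08})$. For $a\in{\cal A}$, the difference between the circular and the linear force is $n^{-1}\sum_bh(x_a-x_b)=v_0+O(\delta)$. Consequently, for a constant $\ell\ge0$, the drift of
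\[
\tilde x_a=x_a-(v_0+n^{-0.07})t-\ell
\]
is at most its short-range force plus $f_a$. Let $z_a=\max(\tilde x_a,y_a)$, which is again an increasing sequence. Moving the other points to the right, without changing the order, increases the force on a given point. Tanaka's formula therefore gives, for $a\in{\cal A}$,
\[
dz_a\le\Big(\frac1n\sum_{0<|a-b|\le nr}\frac1{z_a-z_b}+f_a\Big)dt+\frac12dL_a^\ell+d\zeta_a,
\qquad d\zeta_a^2=\frac{2\,dt}{\alpha n},
\]
where $L_a^\ell$ is the local time of $\tilde x_a-y_a$ at zero and $\zeta_a$ is a martingale.

We now use a weighted $L^1$ estimate, in the spirit of Kruzhkov's argument for conservation laws. Let $\chi(x)$ be $1/\cosh(x/r)$, cut off smoothly between $|x|=\delta/4$ and $|x|=\delta/2$. Up to errors $O(e^{-n^c})$, which we omit, $|\chi'|\le\chi/r$, $|\chi''|\le\chi/r^2$, and $\chi$ changes by a bounded factor over a distance $Cr$. Put
\[
\Delta_a=\int_{y_a}^{z_a}\chi(x)\,dx,\qquad \Delta=\sum_a\Delta_a,\qquad \chi[x,y]=\frac{\chi(x)-\chi(y)}{x-y}.
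\]
Then $\Delta(0)=0$, and $\Delta_a=0$ outside ${\cal A}$. Apart from the local times, the drift of $\Delta$ is at most
\begin{multline*}
\frac1n\sum_{0<b-a\le nr}\big(\chi[z_a,z_b]-\chi[y_a,y_b]\big)\\
+\sum_af_a\big(\chi(z_a)-\chi(y_a)\big)+\frac1{\alpha n}\sum_a\big(\chi'(z_a)-\chi'(y_a)\big).
\end{multline*}
The singular forces have become divided differences, and each difference in the first sum is at most $C(\Delta_a+\Delta_b)/r^2$. The whole expression is therefore at most $C\Delta\ln n/r$.

By the occupation formula and (\ref{noise}), $\int\sum_{a\in\cal A}L_a^\ell(\tau)\,d\ell\le C\delta^4\tau$. Hence for some $\ell\in[0,n^{-1.1}]$ the mean of $\sum_{a\in\cal A}L_a^\ell(\tau)$ is at most $Cn^{-1.2}$. Since $\tau\ln n/r\to0$, Gronwall's inequality bounds the mean of the stopped $\Delta(\tau)$ by $Cn^{-1.2}$. If $|y_a|\le r$, then $z_a-y_a\le C\Delta$. Also $n^{-0.07}\tau+\ell=o(1/n)$. Markov's inequality now gives the upper bound in (\ref{bulk}), and reflection gives the lower bound. This proves (E).

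It is worth seeing where localization has gone. If $G=\Tr(PSPS^\dagger)$ is the dimensionless conductance, then $\Tr(S\sigma S^\dagger\sigma)=4G-n$, which can be written as
\[
G=\frac12\sum_{a,b}J_{ab}\cos^2\frac{\theta_a-\theta_b}2 .
\]
As $G/N$ becomes small, the weight of $J$ moves to nearly opposite eigenphases. At $G=0$, by (\ref{cov}), opposite eigenphases receive identical noise. This is the many-channel form of the restriction noticed in \cite{MI}, and it cannot be seen within a short arc.

Two cases are left open. We have not identified the limit in (D) for $\alpha=1,4$. We have also not proved (E) for $\alpha=4$, since the theorem quoted from \cite{LSY} concerns real and complex matrices.

To summarize, for the white-noise wire with transmission on the diagonal of $S$, the eigenphases perform Dyson's Brownian motion with the correlated noise (\ref{cov}). With many channels a gap exists, but it belongs to short wires and closes at four mean free paths. In the orthogonal and unitary classes, localization produces no drift of the local bulk statistics towards the Poisson law.

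\end{document}
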